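\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\stm}[1]{\par\medskip\noindent{\bf #1.}}
\newcommand{\prf}{\par\smallskip\noindent{\it Proof. }}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{The largest ratio of classical simulation cost to Holevo capacity for $K$ preparations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prepare-and-measure process can be simulated exactly with shared randomness and one-way classical communication. Montina and Wolf expressed the asymptotic cost of this simulation through a geometric program and derived lower bounds exceeding the classical capacity. We determine how far above the capacity such bounds can go when the sender has $K$ preparations and neither the dimension nor the measurements are restricted. If the received states are pure, the supremum of the ratio between their simulation cost and their Holevo capacity is $(1+o(1))K/(4\ln K)$. If they may be mixed, it is $\Theta(K)$. The first lower bound comes from an explicit feasible point of the program. The second comes from $K$ mixed states with capacity $O(1/K)$ and simulation cost bounded away from zero. The matching upper bounds are given by exact simulations.
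\end{abstract}

\section{Introduction}

A classical simulation of a quantum channel must carry at least the classical information that the channel can transmit. How much more can it need? Montina and Wolf~\cite{MW} introduced a geometric program whose feasible points are lower bounds on the simulation cost. For noiseless channels of dimension $N=2,3,4$, their bounds exceed the capacity $\log N$ by $15$ to $23$ percent. For large $N$, the cost is now known to be $\Omega(N)$ in the worst case, even with a small error~\cite{Mon}, and $O(N\log N)$ on average~\cite{CSB}. However, a cost of order $N$ requires exponentially many preparations. In terms of their number $K$, which governs the size of the program, the ratio of cost to capacity is below $\log K$ in such examples. The exclusion game of Perry, Jain and Oppenheim~\cite{PJO,Liu} does better by letting the capacity vanish. It gives a ratio of order $\log^2K/\log\log K$, the largest that we know of in the literature.

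In this paper, we will find the largest possible ratio. Denoting it by $R_{\rm pure}(K)$ for pure states and by $R(K)$ for arbitrary states, we will prove that
\be\label{main}
R_{\rm pure}(K)=(1+o(1))\frac{K}{4\ln K},\qquad R(K)=\Theta(K).
\ee
Since the program has no duality gap, these are the limits on the factor by which its feasible points can improve the capacity bound. The mixed-state example uses state exclusion, as do Refs.~\cite{PJO,PBR,HB}. The order of magnitude of the pure-state lower bound could also be extracted from the exclusion threshold for equiangular states~\cite{JRS}; we use the program to reach the sharp constant. Our examples involve measurements with many outcomes, and we do not address the $N\log N$ conjecture of Ref.~\cite{MW}.

The scenario is as follows. Alice chooses $a\in\{1,\dots,K\}$, and Bob receives a state $\rho_a$ on a Hilbert space of arbitrary finite dimension. He chooses a measurement $\{E_{s|b}\}_s$ from a finite set indexed by $b$. This defines the C-box $P(s|a,b)=\tr\rho_aE_{s|b}$. Measurements are POVMs with finitely many outcomes. They can be made projective by adding an ancilla in a fixed pure state. All logarithms below are natural.

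Let $\mathcal V$ be the set of channels $p(\vec s\,|a)$ whose output $\vec s=(s_b)_b$ has the marginals $P(s|a,b)$. The asymptotic cost per copy of an exact parallel simulation, with shared randomness and one-way communication, is~\cite{MPW}
\be\label{primal}
\C_{ch}^{asym}=\min_{p\in\mathcal V}\max_\pi I({\bf S};A),
\ee
where $\pi$ is the distribution of $a$. The Holevo capacity of the states is~\cite{SW}
\be\label{chi}
\chi=\max_\pi\sum_a\pi_aD\Big(\rho_a\Big\|\sum_{a'}\pi_{a'}\rho_{a'}\Big)=\min_\sigma\max_aD(\rho_a\|\sigma),
\ee
where $D$ is the relative entropy.

\stm{Definition} The cost $\C$ of $\rho_1,\dots,\rho_K$ is the supremum of $\C_{ch}^{asym}$ over finite sets of measurements. The ratio $R(K)$ is the supremum of $\C/\chi$ over families of $K$ states with $\chi>0$, and $R_{\rm pure}(K)$ is the same supremum over pure states.
\medskip

Clearly $\C\le\ln K$, and both ratios are nondecreasing, since states can be repeated. We will use Frenkel's formula~\cite{Fre,HT},
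\be\label{frenkel}
D(\rho\|\sigma)=\int_1^\infty\tr(\rho-\gamma\sigma)_+\frac{d\gamma}{\gamma}+\int_0^1\tr(\gamma\sigma-\rho)_+\frac{d\gamma}{\gamma}.
\ee
It also explains why $\chi$ is the natural unit. Each trace is attained by a two-outcome measurement, so it cannot decrease when the states are replaced by distributions simulating that measurement. Taking a dense sequence of projectors and using monotone convergence gives $\C\ge\chi$.

\section{Duality}

We need one criterion for lower bounds and one for upper bounds. The first is the program of Ref.~\cite{MW} with uniform inputs. It gives
\be\label{obj}
\C_{ch}^{asym}\ge\frac1K\sum_{s,a,b}P(s|a,b)\lambda(s,a,b)
\ee
whenever $K^{-1}\sum_a\exp\sum_b\lambda(s_b,a,b)\le1$ for every $\vec s$. By the Gibbs variational principle, these constraints are equivalent to
\be\label{constr}
\sum_b\max_s\sum_a\pi_a\lambda(s,a,b)\le\sum_a\pi_a\ln(K\pi_a)\quad\text{for every distribution }\pi.
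\ee
To bound $\C$, we may replace the sums over $b$ by integrals against a finite measure on a compact metric space, if $P$ and $\lambda$ are continuous in $b$. Indeed, the Riemann sums converge uniformly in $\pi$. A violation of~(\ref{constr}) by $\epsilon$ is removed by subtracting $\epsilon$ from $\lambda$ for one value of $b$.

The second criterion is a form of Blackwell's theorem~\cite{Bla}. Let $\one=(1,\dots,1)\in\R^K$, and let ${\bf e}_a$ be the coordinate vectors. For a given measurement, write $P_s=(\tr\rho_aE_s)_a\in\R^K$.

\stm{Definition} A {\it test function} is a maximum $f$ of finitely many linear forms on $\R^K$, with $f\ge0$ and $f(\one)=0$. A {\it scheme} is a finite measure $m$ with bounded support in $[0,\infty)^K$ such that $\int(L-\one)\,dm(L)=0$. Its {\it weight} is its total mass, and its {\it cost} is $\max_a\int L_a\ln L_a\,dm$. It {\it covers} a quantity depending on the measurement and on $f$ if that quantity is at most $\int f\,dm$ for every measurement and every test function.

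\stm{Lemma 1} Suppose that a scheme of weight at most $1$ and cost $c$ covers $\sum_sf(P_s)$. Then there are distributions $p_1,\dots,p_K,\bar m$ with $D(p_a\|\bar m)\le c$ such that every measurement on $\rho_a$ is a post-processing of $p_a$, independent of $a$. In particular, $\C\le c$.
\prf Complete $m$ to a probability measure $\bar m$ with an atom at $\one$, and set $dp_a=L_a\,d\bar m$. The tables $(\int\xi_s(L)L\,d\bar m)_s$ with $\xi_s\ge0$ and $\sum_s\xi_s=1$ form a convex set, which is compact by weak-$*$ compactness. If $(P_s)_s$ is outside it, there are vectors $c_s$ with
\[
\sum_s\langle c_s,P_s\rangle>\int\max_s\langle c_s,L\rangle\,d\bar m .
\]
Subtract from every $c_s$ the one that maximizes $\langle c_s,\one\rangle$. Both sides change equally, and the integrand becomes a test function contradicting the hypothesis. Finally, drawing all the outcomes from one sample of $p_a$ gives an element of $\mathcal V$ of capacity at most $c$.\done

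Test functions are subadditive and positively homogeneous. Thus we can split $P_s$ into pieces, cover them separately, and add the weights and the costs. The simplest scheme is {\it disclosure}, in which $L$ is uniform on the vectors $K{\bf e}_a$. It has weight $1$, cost $\ln K$ and $\int f\,dm=\Phi\equiv\sum_af({\bf e}_a)$. For nonnegative vectors $r_s$,
\be\label{disc}
\sum_sf(r_s)\le\Phi\,\max_a\sum_sr_{s,a}.
\ee
Small nonnegative remainders are therefore covered by rarely revealing $a$. Rare long messages serve a similar purpose in Refs.~\cite{MBCC,CSB}.

\section{Application: lower bounds}

\subsection{Pure states}

Let $M_d=\E\max(0,G_1,\dots,G_d)^2$, where the $G_j$ are independent standard Gaussians. The union bound gives $M_d\le2\ln d+2$.

\stm{Theorem 1} For every $K\ge2$, we have $R_{\rm pure}(K)\ge(K-1)/(2M_{K-1})$.
\prf Let $d=K-1$, and let $w_a\in\R^d$ be the unit vectors of a regular simplex. With $|0\rangle$ orthogonal to $\R^d$, take $\psi_a\propto|0\rangle+\theta w_a$. Choosing the average state as $\sigma$ in Eq.~(\ref{chi}), we get
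\be\label{chipure}
\chi\le\theta^2\big(1+\ln(d/\theta^2)\big)=(2+o(1))\,\theta^2\ln(1/\theta)\qquad(\theta\to0).
\ee
A measurement is labeled by $b=(\tau,U)\in[0,\tau_1]\times O(d)$, with the measure $d\tau\,dU$, where $dU$ is the normalized Haar measure. Let $U_j$ be the columns of $U$. The vectors $(\theta|0\rangle+\tau U_j)/\sqrt{d\theta^2+\tau^2}$ have a Gram matrix of norm $1$. Hence they define rank-one effects $j=1,\dots,d$, which we complete with an outcome $0$. We have
\[
P(j|a,b)=\frac{\theta^2(1+\tau\langle U_j,w_a\rangle)^2}{(1+\theta^2)(d\theta^2+\tau^2)}.
\]
Fix $0<\epsilon<1$ and set
\be
\lambda(0,a,b)=0,\qquad\lambda(j,a,b)=\frac{d\langle U_j,w_a\rangle-(1+\epsilon)\tau}{M_d}.
\ee
Put $v=\sum_a\pi_aw_a$. Since $\int(\max_j\langle U_j,v\rangle)_+^2\,dU=|v|^2M_d/d$, the left side of~(\ref{constr}) is
\[
\frac1{M_d}\int dU\int_0^{\tau_1}\Big(d\max_j\langle U_j,v\rangle-(1+\epsilon)\tau\Big)_+d\tau
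\le\min\Big\{\frac{d|v|^2}{2(1+\epsilon)},\frac{d\,\tau_1}{M_d}\Big\}.
\]
Now $d|v|^2=K\sum_a(\pi_a-1/K)^2$. By Taylor expansion, the first bound implies~(\ref{constr}) in a neighborhood of the uniform distribution. Outside it, the right side of~(\ref{constr}) is bounded away from zero, so the second bound suffices when $\tau_1$ is small. This choice of $\tau_1$ depends only on $K$ and $\epsilon$.

The variable $\langle U_j,w_a\rangle$ is symmetric with variance $1/d$. Thus the objective~(\ref{obj}) equals
\[
\frac{d\,\theta^2}{M_d(1+\theta^2)}\int_0^{\tau_1}\frac{(1-\epsilon)\tau-(1+\epsilon)\tau^3/d}{d\theta^2+\tau^2}\,d\tau
=(1-\epsilon+o(1))\frac{d}{M_d}\theta^2\ln\frac1\theta .
\]
Divide by~(\ref{chipure}), let $\theta\to0$, and then let $\epsilon\to0$.\done

For example, $M_2=3/4+1/(2\pi)$, so three pure states already give a ratio above $1.09$.

\subsection{Mixed states}

Suppose that Bob is given a set $T$ of labels and has to name a label that is outside $T$ and differs from $a$. Sending him one random wrong label carries information $O(1/K)$, but it fails with probability about $|T|/K$. We will show that quantum states can make the failure probability arbitrarily small while the information remains $O(1/K)$. The construction has many stages. If the failure operator has norm at most $\eta$, the next stage reduces it with qubit states that differ by an angle of only about $\sqrt\eta$. The information carried by the stages is then summable.

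\stm{Theorem 2} For every sufficiently large $q$, there are $K=6q$ states with $\chi\le112/q$ and $\C\ge1/12000$. Consequently, $R(K)=\Omega(K)$.
\prf Put $\epsilon=10^{-3}$. We use two orthonormal bases of $\R^q$, with rank-one projectors $\Pi_{g,j}$ ($g=1,2$), such that
\be\label{kashin}
\Big\|\sum_{j\in J_1}\Pi_{1,j}\sum_{j\in J_2}\Pi_{2,j}\Big\|\le\frac12\qquad\text{whenever }|J_1|,|J_2|\le\epsilon q.
\ee
This is a standard uncertainty principle~\cite{LV}. For a random orthogonal $U$ and unit vectors $v,v'$, we have $\Pr(|\langle v,Uv'\rangle|>1/4)\le2e^{-q/32}$. A union bound over the at most $(9e/\epsilon)^{2\epsilon q}$ pairs from $1/4$-nets of the $\lfloor\epsilon q\rfloor$-dimensional coordinate subspaces gives~(\ref{kashin}).

The labels are $a=(g,j,\kappa)$, with $g\in\{1,2\}$, $j\le q$ and $\kappa\in\{-1,0,1\}$. Stage $t$ consists of $t$ copies of $\mathbb C^q$ and one qubit. Let $\eta=(3/4)^{t-1}$, let $\omega_\kappa$ be the pure state along $|0\rangle+\kappa\sqrt\eta\,|1\rangle$, and let $\omega={\rm diag}(1,\eta)/(1+\eta)$. With $Q=I-(I-\Pi_{g,j})^{\otimes t}$, define
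\be
\rho_a^{(t)}=q^{-t}\big[Q\otimes\omega_\kappa+(I-Q)\otimes\omega\big],\qquad\rho_a=\bigotimes_{t=1}^{3K}\rho_a^{(t)}.
\ee
We have $q^{-t}\tr Q\le t/q$ and $D(\omega_\kappa\|\omega)\le\eta+\eta\ln(1/\eta)\le t\eta$. Comparing each stage with $q^{-t}I\otimes\omega$, we obtain
\[
\chi\le q^{-1}\sum_{t\ge1}t^2(3/4)^{t-1}=112/q.
\]

There is one measurement for each set $T$ of at most $\epsilon q$ labels. Call $(g,j)$ bad if one of its three labels is in $T$. The other pairs, and their labels, are good. Let $B=\frac12\sum_{\rm bad}\Pi_{g,j}$. Projectors satisfy $\|\Pi+\Pi'\|\le1+\|\Pi\Pi'\|$, so $\|B\|\le3/4$.

We construct operators $E_a\ge0$ on the first $t$ stages, one for each good label. The operator $E_a$ will have probability zero on input $a$, and $\Delta=I-\sum_aE_a$ will satisfy $0\le\Delta\le(3/4)^tI$. For $t=0$, take $E_a=0$. Given the operators for $t-1$ stages, we have $\Delta\le\eta I$. Set
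\begin{gather*}
H_{\pm1}=\frac{\Delta}{2\eta},\qquad H_0=I-\frac\Delta\eta,\qquad|\phi_\kappa\rangle=|1\rangle-\kappa\sqrt\eta\,|0\rangle,\\
\Gamma_{g,j}=\frac12\sum_{i=1}^tB^{\otimes(i-1)}\otimes\Pi_{g,j}\otimes I^{\otimes(t-i)},\\
E'_a=E_a\otimes I\otimes|0\rangle\langle0|+H_\kappa\otimes\Gamma_{g,j}\otimes|\phi_\kappa\rangle\langle\phi_\kappa| .
\end{gather*}
Then $E'_a\ge0$. It has probability zero on input $a$, because $\Gamma_{g,j}(I-Q)=0$ and $\omega_\kappa|\phi_\kappa\rangle=0$. Moreover,
\[
\sum_{\rm good}\Gamma_{g,j}=I-B^{\otimes t},\qquad
\sum_\kappa H_\kappa\otimes|\phi_\kappa\rangle\langle\phi_\kappa|=\Delta\otimes|0\rangle\langle0|+I\otimes|1\rangle\langle1|\equiv\Xi .
\]
Up to the order of the factors, $I-\sum_aE'_a=\Xi\otimes B^{\otimes t}$. As $0\le\Xi\le I$, this completes the induction. The final $\Delta$ is the outcome ``failure'', whose probability is at most $(3/4)^{3K}\le2^{-K-1}$.

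Take any $p\in\mathcal V$ and a uniform input. There are at most $2^K$ measurements, so with probability at least $1/2$ the sequence $\vec s$ contains no failure. Let $W$ be the set of labels appearing in such a sequence. We have $|W|>\epsilon q$, since otherwise $W$ would index a measurement and $s_W\notin W$. The posterior of the input vanishes on $W$, so its relative entropy from the uniform distribution is at least $|W|/K>\epsilon/6$. Thus $I({\bf S};A)\ge\epsilon/12$.\done

\section{Application: upper bounds}

Let $\Lambda=\ln K$. In this section, asymptotic notation refers to $K\to\infty$ and is uniform in the states. We say that the states have {\it radius} $\theta$ if they have purifications proportional to $|0\rangle+w_a$, with $w_a\perp|0\rangle$ and $|w_a|\le\theta$.

Extend a measurement to the purifying space and write $E_s|0\rangle=\mu_s(|0\rangle+z_s)$, with $z_s\perp|0\rangle$ and $z_s=0$ if $\mu_s=0$. We regard $z$ as a random vector under $\mu$. The Cauchy--Schwarz inequality gives $E_s\ge\mu_s(|0\rangle+z_s)(|0\rangle+z_s)^\dagger$. Setting $y_a={\rm Re}\langle z,w_a\rangle$, we get
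\be\label{basic}
\E z=0,\qquad\E zz^\dagger\le I,\qquad\E y_a^2\le\theta^2,\qquad P_{s,a}\ge\frac{\mu_s(1+y_{s,a})^2}{1+\theta^2}.
\ee
The slack in the last inequality sums over $s$ to at most $\theta^2$. By Eq.~(\ref{disc}),
\be\label{red}
\sum_sf(P_s)\le\E f\big((\one+y)^2\big)+\theta^2\Phi,
\ee
where squares are taken coordinatewise. We will also use $u_a=1-\min\{1,(1+y_a)^2\}$, for which
\be\label{u}
0\le u_a\le\min\{1,2|y_a|\},\qquad0\le(1+y_a)^2-(1-u_a)\le2|y_a|+y_a^2 .
\ee
Lemmas 2 and 4 below are second-moment arguments in the spirit of soft covering~\cite{Cuff}.

\subsection{Schemes that exclude labels}

\stm{Lemma 2} Fix $c\ge1$. Let $n\to\infty$, $\ell=\ln n$ and $\ell^{-c}\le k\le\ell^c$. There is a scheme $m$ on $n$ coordinates, of weight $1+o(1)$ and cost $o(k)$, such that $\int f(\one-u)\,d\mu\le\int f\,dm$ for every test function and every measure $\mu$ on $[0,1]^n$ with mass at most $1$ and $\max_a\int u_a^2\,d\mu\le k/n$.
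\prf Let $\eta=n^{-1/8}$, and obtain $\tilde u$ by setting the coordinates of $u$ below $\eta$ to zero. The vector $\one-u-(1-\eta)(\one-\tilde u)$ lies in $[0,\eta]^n$. At the price of $\eta\Phi$, we can therefore replace $u$ by $\tilde u$. Now $\mu(u_a\ne0)\le kn^{-3/4}$, and the pairs $(u,u')$ with intersecting supports have measure at most $k^2n^{-1/2}$.

Let $B_j=k\ell^{j/2}$ and $J=\lceil2c+3\rceil$. Put $u$ in class $j$ if $j\ge1$ is the first index with $|u|^2\le B_j$. Class $j$ has mass at most $\ell^{-(j-1)/2}$. The classes beyond $J$ are covered together by disclosure with weight $\ell^{-J/2}$, which costs at most $k\ell^{-1/2}$.

For $j\le J$, let $\alpha=4B_j/\ell$. Take independent variables $L_a\in\{0,1+\alpha\}$ with mean $1$. Their law has cost $\ln(1+\alpha)\le\alpha$. The nonnegative variables $W_u=\prod_a[1-u_a(L_a-1)/\alpha]$ satisfy
\[
\E W_u=1,\qquad\E W_uL=\one-u,\qquad\E W_uW_{u'}=\prod_a(1+u_au'_a/\alpha).
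\]
The last product is at most $n^{1/4}$ within the class, and it equals $1$ for disjoint supports. Thus $Z=\int_{{\rm class}\ j}W_u\,d\mu$ has variance at most $k^2n^{-1/4}$. By Jensen's inequality and $f(L)\le(1+\alpha)\Phi$,
\[
\int_{{\rm class}\ j}f(\one-u)\,d\mu\le\E Zf(L)\le\ell^{-(j-1)/2}\,\E f(L)+(1+\alpha)kn^{-1/8}\Phi .
\]
The first term costs at most $4k\ell^{-1/2}$, and its weights sum over $j$ to $1+o(1)$. The remaining disclosure terms have weight and cost $n^{-1/8}\ell^{O(1)}$.\done

\stm{Lemma 3} Let the states have radius $\theta$, with $\Lambda^{-5}\le K\theta^2\le5\Lambda$, and let $K/(20\Lambda)\le n\le K$. Suppose that $\E\max_{a\in A}|y_a|\le0.9$ for every measurement and every set $A$ of $n$ labels. Then $\C\le\ln(K/n)+o(K\theta^2)$.
\prf First consider only the states in $A$. Put $h=\frac12(1-\max_{a\in A}|y_a|)_+^2$, so that $\E h\ge0.005$ and $u'=u/(1-h)\in[0,1]^n$. Since $\one-u=h\one+(1-h)(\one-u')$, we have
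\[
\E f(\one-u)\le\E(1-h)f(\one-u').
\]
Apply Lemma 2 to $u'$ under the measure $(1-h)\mu/0.995$, with $k=9n\theta^2$. By Eqs.~(\ref{red}) and~(\ref{u}), adding disclosure with weight $2\theta+2\theta^2$ covers $\sum_sf(P_s)$. The total weight is $0.995+o(1)$ and the cost is $o(K\theta^2)$. Lemma 1 gives distributions $p_a^A$ and $\bar m^A$.

On input $a$, let Alice draw a uniform $n$-set $A\ni a$ and a sample of $p_a^A$. Compare this with a uniform $n$-set and a sample of $\bar m^A$. By the chain rule, the relative entropy is at most $\ln(K/n)+o(K\theta^2)$.\done

\subsection{Gaussian schemes}

In this subsection, we project $z$ onto the real span of the $w_a$, using the inner product ${\rm Re}\langle\cdot,\cdot\rangle$. This leaves $y$ unchanged. Thus $z,w_a\in\R^K$, $\E zz^T\le I$ and $\E|z|^2\le K$. Let $G$ be a standard Gaussian vector in $\R^K$, let $\mathcal B$ be the event $\max_a|\langle G,w_a\rangle|\le5\theta\sqrt\Lambda$, and let $\tilde G=G1_{\mathcal B}$. The next lemma supplies the factor $2\ln K$. A similar gain, up to a constant, is familiar from the proof of Dvoretzky's theorem~\cite{FLM}.

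\stm{Lemma 4} Fix $0<\delta<1/2$. Let $n\in\{\sqrt K,K\}$ and $\beta=(1-\delta)\sqrt{2\ln n}$. There is $c>0$, depending only on $\delta$, such that for large $K$
\be\label{gauss}
\int F\,d\nu\le\E F(\tilde G/\beta)+K^{-c}\,\E F(12\tilde G)
\ee
for every convex $F\ge0$ with $F(0)=0$ and every measure $\nu$ on the unit sphere with mass at most $1$ and $\int vv^Td\nu\le I/n$.
\prf Let $X_v=\exp(\beta\langle v,G\rangle-\beta^2/2)$ be the density of the Gaussian with mean $\beta v$. Put $Y_v=X_v1_{X_v\le n^{1-\delta}}$ and $Z=\int Y_v\,d\nu$. Gaussian tail bounds give
\[
\E Y_v\ge1-n^{-\delta^2/4},\qquad\E X_v1_{\mathcal B^c}\le2K^{-5}.
\]
Also $\E Y_vY_{v'}\le\min\{e^{\beta^2\langle v,v'\rangle},n^{1-\delta}\}$. The pairs with $\langle v,v'\rangle>n^{-\delta/3}$ have measure at most $n^{-1+2\delta/3}$, so
\[
{\rm Var}\,Z\le e^{\beta^2n^{-\delta/3}}-(1-n^{-\delta^2/4})^2+n^{-\delta/3}.
\]
Define $W_v=(1-1/K)Y_v1_{\mathcal B}/\max\{1,Z\}$ and $\epsilon_v=1-\E W_v\ge1/K$. Then $\int W_v\,d\nu\le1$ pointwise. Since $\E(Z-1)_+\le\sqrt{{\rm Var}\,Z}$, we also have
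\[
\int\epsilon_v\,d\nu\le K^{-1}+n^{-\delta^2/4}+2K^{-5}+\sqrt{{\rm Var}\,Z}\le K^{-c}.
\]

Write $v=\E W_vG/\beta+\epsilon_vh_v$. The vector $\beta h_v$ is the mean of $G$ under the density $(X_v-W_v)/\epsilon_v\le KX_v$. Jensen's inequality gives $e^{\langle\xi,\beta h_v-\beta v\rangle}\le Ke^{|\xi|^2/2}$ for every $\xi$. Hence $\beta|h_v-v|\le\sqrt{2\Lambda}$ and $|h_v|\le4$. By convexity,
\[
F(v)\le\E W_vF(\tilde G/\beta)+\epsilon_vF(h_v).
\]
It remains to check that $F(h)\le\E F(12\tilde G)$ for $|h|\le4$. Let $\langle\xi,\cdot\rangle-\zeta$ be a supporting affine function of $F$ at $h$; here $\zeta\ge0$. Use it when $\langle\xi,\tilde G\rangle>0$, and use $F\ge0$ otherwise. As $\E\langle\xi,\tilde G\rangle_+\ge|\xi|/3$ for large $K$, we get $\E F(12\tilde G)\ge4|\xi|-\zeta\ge F(h)$.\done

From now on, $F(z)=f(\one+2y)$, where $y_a=\langle z,w_a\rangle$. This function is convex and nonnegative, and $F(0)=0$.

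\stm{Lemma 5} Fix $0<\delta<1/2$. Let the states have radius $\theta$, with $K\theta^2\le\Lambda^{-5}$, and let $\sqrt K\le t_1\le1/(4\theta\Lambda^2)$. Then
\be\label{rest}
\sum_sf(P_s)-\E\big[F(z)1_{|z|<4t_1}\big]
\ee
is covered by a scheme of weight at most $1/4+o(1)$ and cost at most
\be\label{costmid}
\frac{(1+o(1))K\theta^2}{2(1-\delta)^2\Lambda}\ln\frac1{\theta t_1}+o(K\theta^2).
\ee
Furthermore,
\be\label{small}
\C\le(1+o(1))\frac{K}{4\Lambda}\,\theta^2\ln\frac1{\theta^2}.
\ee
\prf We start from Eq.~(\ref{red}). Let $t_2=1/(\theta\Lambda)$. The outcomes with $|z|>t_2/\Lambda$ have probability at most $p=K\theta^2\Lambda^4\le1/\Lambda$. On them we replace $(\one+y)^2$ by $\one-u$, and on the others by $\one+2y$. The remainders are nonnegative. Together with the term $\theta^2\Phi$, they are covered by disclosure with weight $2\theta\sqrt p+2\theta^2$, which costs $o(K\theta^2)$. Apply Lemma 2 to the restriction of $\mu/p$ to the first set of outcomes, with $n=K$ and $k=4\Lambda^{-4}$. It covers their contribution with weight $O(p)$ and cost $o(pk)=o(K\theta^2)$.

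Next consider $4t_1\le r\le t_2/\Lambda$ and a unit vector $v$. We claim that
\be\label{radial}
F(rv)\le\frac{r^2}{(1-1/\Lambda)^2}\int_{t_1}^{t_2}F(tv)\frac{dt}{2t^3}.
\ee
For $t\ge0$, the function $F(tv)$ is a positive combination of functions $(t-\tau)_+$ with $\tau\ge0$, so it suffices to check these. If $t_1\le\tau\le r$, the integral is $(1-\tau/t_2)^2/(4\tau)$, and $r-\tau\le r^2/(4\tau)$. If $\tau<t_1$, compare with $\tau=t_1$ and use $r\le r^2/(4t_1)$. If $\tau>r$, the left side vanishes.

Average~(\ref{radial}) over the outcomes with $|z|$ in this range. The image $\nu$ of $|z|^2\mu/K$ under $z\mapsto z/|z|$ satisfies Lemma 4 with $n=K$, and we apply that lemma to $F(t\,\cdot)$ for each $t$. The resulting terms are $\E F(h\tilde G)=\E f(L)$, where $L_a=1+2h\langle\tilde G,w_a\rangle$ and $h\le12t_2$. Here $\E L_a=1$ and $|L_a-1|\le120/\sqrt\Lambda$. Thus the law of $L$ is a scheme of cost at most $(2+o(1))h^2\theta^2$. Integrating against $K\,dt/(2t^3)$ gives weight at most $(1+o(1))K/(4t_1^2)$ and cost at most $(1+o(1))K\theta^2\beta^{-2}\ln(t_2/t_1)$. This proves~(\ref{costmid}).

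For the last assertion, take $t_1=\sqrt K$. If $0<|z|<4\sqrt K$, convexity gives
\[
F(z)\le\frac{|z|}{4\sqrt K}F\big(4\sqrt K\,z/|z|\big).
\]
The image of $|z|\mu/\sqrt K$ on the sphere satisfies Lemma 4 with $n=\sqrt K$, because $\E\langle z,v\rangle^2/|z|\le\E|\langle z,v\rangle|\le1$ for unit $v$. These outcomes are therefore covered with weight $1/4+o(1)$ and cost $O(K\theta^2/\Lambda)$. The total weight is below $1$, and Lemma 1 gives
\[
\C\le\frac{(1+o(1))K\theta^2}{4(1-\delta)^2\Lambda}\Big(\ln\frac1{\theta^2}-\Lambda\Big)+o(K\theta^2).
\]
The term $-\Lambda$ absorbs the last error. Since $\delta$ is arbitrary, Eq.~(\ref{small}) follows.\done

\subsection{Pure states}

\stm{Theorem 3} $R_{\rm pure}(K)\le(1+o(1))K/(4\ln K)$.
\prf Since $\C\le\Lambda$, we can assume that $\chi\le4\Lambda^2/K$. Let $\sigma$ attain the minimum in Eq.~(\ref{chi}), so that
\be\label{center}
-\langle\psi_a|\ln\sigma|\psi_a\rangle\le\chi\quad\text{for every }a.
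\ee
Let $|0\rangle$ be an eigenvector for its largest eigenvalue. That eigenvalue is at least $e^{-\chi}$, so the others sum to at most $\chi$. Hence $1-|\langle0|\psi_a\rangle|^2\le\chi/\ln(1/\chi)$, and the states have radius $\theta$ with
\[
\theta^2=\frac{\chi}{\ln(1/\chi)-\chi},\qquad\theta^2\ln\frac1{\theta^2}=(1+o(1))\chi .
\]
If $K\theta^2\le\Lambda^{-5}$, the theorem follows from Eq.~(\ref{small}).

Otherwise, $\ln(1/\chi)=(1+o(1))\Lambda$. The number $k=K\chi/\Lambda$ then equals $(1+o(1))K\theta^2$ and is at most $4\Lambda$. Take $n=\min\{K,\lceil3K/(2k)\rceil\}$. Write $w_a=w'_a+w''_a$, where $w'_a$ is the projection onto the eigenvectors of $\sigma$, other than $|0\rangle$, with eigenvalue at least $K^{-1.9}$. There are at most $\chi K^{1.9}$ of them. By Eq.~(\ref{center}), $|w''_a|^2\le(1+\theta^2)\chi/(1.9\Lambda)$. For every $n$-set $A$, Eq.~(\ref{basic}) now gives
\[
\E\max_{a\in A}|y_a|\le\theta\sqrt{\chi K^{1.9}}+\Big(\sum_{a\in A}|w''_a|^2\Big)^{1/2}\le\sqrt{1.5/1.9}+o(1)<0.9 .
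\]
By Lemma 3, $\C\le\max\{0,\ln(2k/3)\}+o(k)$. Finally, $\ln(2k/3)\le2k/(3e)<k/4$.\done

\subsection{Mixed states}

\stm{Theorem 4} $R(K)=O(K)$.
\prf By monotonicity we can take $K$ large, and we can assume that $\chi\le\Lambda/K$. Let $|0\rangle$ purify the optimal $\sigma$ in Eq.~(\ref{chi}). The squared fidelity of $\rho_a$ and $\sigma$ is at least $e^{-D(\rho_a\|\sigma)}$. By Uhlmann's theorem, the states have radius $\theta$ with $\theta^2=2\chi$.

If $K\theta^2\ge\Lambda^{-5}$, take $n=\min\{K,\lfloor1/(2\theta^2)\rfloor\}$. Then $\E\max_{a\in A}y_a^2\le1/2$, and Lemma 3 gives $\C=O(K\theta^2)$. If $K\theta^2<\Lambda^{-5}$ and $\theta\ge K^{-2}$, Eq.~(\ref{small}) gives the same bound.

Let $\theta<K^{-2}$. Lemma 5 with $t_1=1/(64K\theta)$ covers~(\ref{rest}) at cost $O(K\theta^2)$. On the remaining outcomes, $|2y_a|\le1/(8K)$. Define
\[
g_a(h)=\tfrac12f(\one+8Kh\,{\bf e}_a)+\tfrac12f(\one-8Kh\,{\bf e}_a),\qquad0\le h\le1/(8K).
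\]
This nondecreasing function is the integral of $f$ against a scheme of weight $1$. That scheme contributes at most $(8Kh)^2$ to the cost for input $a$, and nothing for the other inputs. By subadditivity,
\be\label{coord}
F(z)\le\frac1{8K}\sum_af(\one+16Ky_a{\bf e}_a)\le\frac1{4K}\sum_ag_a(|2y_a|).
\ee

We need a tail bound on $y_a$ that holds for all measurements at once. Equation~(\ref{basic}) gives $P_{s,a}\ge\mu_s(1+2y_{s,a})/(1+\theta^2)$, with total slack at most $\theta^2$. Hence $\sum_s|P_{s,a}-\mu_s(1+2y_{s,a})|\le3\theta^2$. As $\mu_s=\tr\sigma E_s$, it follows that
\[
\E(|2y_a|-h)_+\le H_a(h)\equiv\tr\big(\rho_a-(1+h)\sigma\big)_++\tr\big((1-h)\sigma-\rho_a\big)_++3\theta^2 .
\]
The function $H_a$ is nonincreasing, and Eq.~(\ref{frenkel}) gives $\int_0^1H_a(h)\,dh\le8\chi$. Let $h_j=2^{-j}/(8K)$, and choose $J$ with $4\theta<h_J\le8\theta$. Then
\[
\Pr(|2y_a|>h_j/2)\le q_{a,j}\equiv\min\{16\theta^2/h_j^2,\ 4H_a(h_j/4)/h_j\}.
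\]
By Eq.~(\ref{coord}), the remaining outcomes contribute at most
\[
\frac1{4K}\sum_a\Big[g_a(h_J)+\sum_{j=0}^{J-1}q_{a,j}\,g_a(h_j)\Big].
\]
The first bound on $q_{a,j}$ shows that this scheme has weight at most $1/3$. The second shows that its cost is at most
\[
16K\max_a\Big[64\theta^2+32\int_0^1H_a(h)\,dh\Big]=O(K\chi).
\]
The total weight is below $1$, and Lemma 1 completes the proof.\done

\section{Conclusion}

Theorems 1--4 prove Eq.~(\ref{main}). For pure states, $\chi$ is the number of qubits per signal in Schumacher compression with the least favorable input distribution. In this sense, with $K$ pure preparations a qubit can replace $(1+o(1))K/(4\ln K)$ bits and no more. Mixed states increase the largest ratio by a factor of order $\ln K$. The capacity tends to zero in both constructions, and the mixed-state construction uses a very large dimension. We have not determined the leading constant of $R(K)$, the smallest dimension in which a linear ratio occurs, or the largest ratio under two-outcome measurements.

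\end{document}
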